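# Succinct Wait-Free Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

A dictionary holding $m$ keys from a domain of size $U$ needs $\log\binom Um$ bits, and sequential hash tables come very close to this bound. Attiya, Oshman and Schiller asked whether a lock-free dictionary can do the same.

We show that even a wait-free dictionary can attain the optimal sequential tradeoff between time and space. For $U=m^{1+\Theta(1)}$, at most $m^\varepsilon$ processes, and any $k\le\log^*m$, our dictionary uses single-word CAS and $\log\binom Um+O(m\log^{(k)}m)$ bits. Lookups take $O(1)$ steps and updates take $O(k)$ steps in the worst case, regardless of contention. Against an oblivious adversary, an execution of polynomial length is linearizable with high probability. We also give a slower, deterministic succinct dictionary that is linearizable in every execution.

In both dictionaries, lookups write to shared memory. For deterministic dictionaries that are correct in every execution, we prove that this cannot be avoided in general. For example, if $U=m^\gamma$ with $\gamma>2$ and cells have $\log U+O(1)$ bits, then an obstruction-free dictionary with read-only lookups needs $(1-o(1))\,m\log U$ bits.

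## 1 Introduction

A dictionary of capacity $m$ over a domain of size $U$ is *succinct* if it occupies $(1+o(1))\log\binom Um$ bits. For one process, the cost of succinctness is well understood. When $U=m^{1+\Theta(1)}$, one can have constant-time lookups and $O(k)$-time updates while wasting $O(\log^{(k)}m)$ bits per key [BFKKL22], where $\log^{(k)}$ is the $k$-fold logarithm. This tradeoff is optimal [LLYZ23].

The methods behind these results are hard to reconcile with concurrency. A succinct table lets keys straddle word boundaries, infers some bits of a key from its position, and moves keys as others arrive. A reader that overlaps an update may decode a key that was never inserted. A writer that stalls may leave part of the table unreadable. Tagging each word does not solve the problem, since a process identifier per word can already exceed the entire budget for wasted space.

Attiya, Oshman and Schiller [AOS26] recently gave a lock-free linear-probing table with $\log U+O(1)$ bits per cell using LL/SC, and asked whether succinct lock-free dictionaries exist. We answer their question and match the sequential running times as well. Let $n$ be the number of processes. Words have $\Theta(\log m)$ bits, and our upper bounds count all shared and private memory.

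**Theorem 1.** *Fix constants $c,C>1$. There is an $\varepsilon>0$ such that the following holds for all large $m$, all $m^{1+1/c}\le U\le m^c$, all $n\le m^\varepsilon$ and all $1\le k\le\log^*m$. There is a randomized dictionary of capacity $m$, using single-word read, write and CAS, that occupies*
$$\log\binom Um+O\big(m\log^{(k)}m\big)$$
*bits. Every lookup takes $O(1)$ steps, and every insert and delete takes $O(k)$ steps. Against an oblivious adversary, an execution with at most $m^C$ operations is linearizable with probability at least $1-m^{-C}$.*

The step bounds are not amortized and have no contention term. They hold even if all processes work on the same key or some of them crash. Taking $k=\log^*m$ gives $O(1)$ wasted bits per key. The theorem follows from a black-box transformation of sequential dictionaries that adds only $O(m^{0.9})$ words (Theorem 5).

If slower operations are acceptable, a much simpler construction dispenses with randomness and with all restrictions on the adversary and on the length of the execution.

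**Theorem 2.** *For $n\le m\le U\le m^{O(1)}$, there is a deterministic wait-free linearizable dictionary of capacity $m$, using single-word read, write and CAS, that occupies $\log\binom Um+O(m)+(n\log m)^{O(1)}$ bits. Every operation takes $(n\log m)^{O(1)}$ steps.*

**Why lookups write.** Lookups modify shared memory in both of our dictionaries, as they do in [AOS26]. Our last result explains why. Without such writes, a cell can account only for a whole number of keys, and its remaining bits are lost.

**Theorem 3.** *Consider a deterministic, obstruction-free, linearizable dictionary of capacity $m$ for two processes. Suppose that its shared memory consists of $M$ cells of $w\ge2$ bits, and that lookups access it only by reading single cells. If $\log(U/m)>5\log w$, then*
$$M\ \ge\ \frac{m}{\kappa+8/w},\qquad\text{where}\quad \kappa=\left\lfloor\frac{w}{\log(U/m)-5\log w}\right\rfloor .$$

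Updates may use arbitrary primitives, and running time and private memory are unlimited. For $U=m^\gamma$ with constant $\gamma>2$ and $w=\log U+O(1)$, we get $\kappa=1$. The dictionary then needs $(1-o(1))\,m\log U$ bits, which exceeds $\log\binom Um$ by a factor of $\gamma/(\gamma-1)-o(1)$. Theorem 2 is succinct for the same parameters, so the gap is due to read-only lookups alone. The lower bound uses very long executions, and does not apply to designs that assume a version counter never wraps around.

**Separating synchronization from storage.** Our main construction never synchronizes on the succinct representation. An operation obtains a temporary one-bit cell for its key and takes effect by one read or CAS of that cell. Changes reach the succinct representation later, in batches protected by locks for which nobody waits.

The difficulty is to keep the backlog of changes small while lock holders are stalled. We show that a long backlog for a locked part of the table consists mostly of changes that cancel, and that these can be discarded without the lock.

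## 2 Additional Discussion of Related Work

Succinct dynamic dictionaries go back to Raman and Rao [RR03]. Lock-free open-addressing tables [GGH05, PH05, ABFOS25, AOS26] store at least one full key per cell, so they are not succinct for polynomial domains. Table 1 compares the closest results.

| | Space in bits | Lookup | Update | Setting |
|---|---|---|---|---|
| [BFKKL22] | $\log\binom Um+O(m\log^{(k)}m)$ | $O(1)$ | $O(k)$ | sequential, w.h.p. |
| [AOS26] | $\log U+O(1)$ per cell | wait-free | lock-free | LL/SC |
| [AOS26] | $\log U+\log n+O(1)$ per cell | wait-free | lock-free | CAS |
| Theorem 1 | $\log\binom Um+O(m\log^{(k)}m)$ | $O(1)$ | $O(k)$ | CAS, $n\le m^\varepsilon$, oblivious adversary, w.h.p. |
| Theorem 2 | $\log\binom Um+O(m)+(n\log m)^{O(1)}$ | $(n\log m)^{O(1)}$ | $(n\log m)^{O(1)}$ | CAS, deterministic |

*Table 1: Space and progress guarantees.*

The table of [AOS26] takes $O(\delta^{-2})$ expected amortized steps plus the per-key contention. This bound is for workloads with at most $(1-\delta)m$ inserts and no concurrent inserts of the same key. Their table is always linearizable, and their analysis allows a stronger scheduler than Theorem 1 does.

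Universal constructions that copy only the modified blocks of an object [AM99] can already have low space overhead if the blocks are large. Their operations pay for this copying and for helping all other processes. Theorem 2 is an in-place variant of this approach, and is the easy part of our work. Recent space-efficient LL/SC simulations use $\log n+O(1)$ tag bits per word [BW26], which is too much for Theorem 1.

Our main construction uses several known ideas: buffering updates [OCGO96], letting a writer help the readers it disturbs [Pet83], hazard pointers [Mic04], combining announced operations [Her93, FK11], and splitting the domain with one Feistel round [ANS10].

Lower bounds for invisible readers are known for multi-word registers [BKS18, Wei18, WY26]. Wei's bound says that $M(2^w-1)$ is at least the number of register values minus one. A lookup returns a single bit, so that bound does not constrain how many keys can share a cell. We borrow from these papers the idea of pausing a reader until a cell value recurs, and combine it with an entropy argument. The nested key sets in our proof resemble the trees used in the study of Muller games [Zie98].

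## 3 Preliminaries

**Model.** There are $n$ asynchronous processes, any of which may crash. Memory words support read, write and CAS. A word holds a key, or an address together with a process identifier. A *step* is one word-RAM instruction, whether local or shared. Memory is initialized before the execution. Logarithms are binary, and iterated logarithms are taken to be at least 1.

A dictionary represents a subset of $\{0,\dots,U-1\}$, initially empty. A lookup reports whether its key is present. An *update* is an insert or a delete, and reports whether it changed the set. *Capacity $m$* is the following promise by the users: at all times, the number of inserts that are pending or have returned true, minus the number of deletes that have returned true, is at most $m$.

An execution is *linearizable* if its completed operations, and some of its pending ones, appear to take effect at single points in their intervals. An implementation is *wait-free* if each operation returns after finitely many of its own steps. It is *obstruction-free* if this holds whenever the operation runs alone.

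An *oblivious adversary* chooses the operations and the schedule. It may use all past invocations, responses and scheduling decisions. It does not see coins, memory contents, or the instructions being executed.

**Tools.** We use two deterministic results of Blelloch and Wei. Both need only pointer-width CAS and no unbounded counters.

- One can implement $M$ LL/SC objects of $L$ words each in $O((M+n^2)L)$ words, with $O(L)$ steps per operation, if each process has $O(1)$ outstanding LLs [BW20a].
- Fixed-size blocks can be allocated and freed in $O(1)$ steps, using $O(n^2)$ spare blocks [BW20b]. We give each block two header words for the allocator, so that its other words are left untouched.

Let $D=\lceil m^{1/8}\rceil$. A *small map* is a single-writer radix trie of fan-out $D$ on $O(\log m)$-bit strings. It has constant depth, so reading or writing an entry takes $O(1)$ steps. With $L$ entries it occupies $O(LD)$ words, and an undo log clears it in $O(L)$ steps.

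**Sequential dictionaries.** A sequential dictionary has *parameters* $(u,b,\sigma,Q,T)$, where $Q\le T$, if it meets the following conditions. It has domain size $u$ and capacity $b$, and keeps its state, including hash functions, in a region of $\sigma$ words. For any fixed update sequence of polynomial length and any fixed lookup following it, with high probability the updates stay in the region and take at most $T$ steps each, and the lookup answers correctly within $Q$ steps. Here the failure probability can be made $b^{-C'}$ for any constant $C'$. Any writes made by a lookup can be diverted to a private small map and discarded, so we assume that lookups do not modify the region.

**Proposition 4 ([BFKKL22]).** *For $u=b^{1+\Theta(1)}$ and $k\le\log^*b$, there is such a dictionary with $Q=O(1)$, $T=O(k)$, and a region of $\log\binom ub+O(b\log^{(k)}b)$ bits.*

The space bound in [BFKKL22] counts allocated memory, arranged in polylogarithmically many slabs. Pages of $\sqrt b$ words place these slabs in one region, with constant slowdown and $o(b)$ extra bits.

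## 4 The Dictionary Construction

Set
$$s=\lceil m^{1/4}\rceil,\qquad \beta=\lceil\sqrt m\,\rceil,\qquad B=\lceil m/s\rceil+2\beta,\qquad B'=B+6n\beta,\qquad u=\lceil U/s\rceil .$$

**Theorem 5.** *Fix $c,C>1$. There is an $\varepsilon>0$ such that the following holds for large $m$, for $m\le U\le m^c$ and for $n,T\le m^\varepsilon$. A sequential dictionary with parameters $(u,B',\sigma,Q,T)$ yields a concurrent dictionary of capacity $m$ that occupies $s\sigma+O(m^{0.9})$ words. Lookups take $O(Q)$ steps and updates take $O(T)$ steps in the worst case. Against an oblivious adversary, an execution with at most $m^C$ operations is linearizable with probability at least $1-m^{-C}$.*

### 4.1 High-Level Overview

We hash the domain into $s$ *shards* and store each shard in its own sequential dictionary. A key that is in use also has a temporary *record*. The record contains a membership bit, which is initialized from the shard and then overrides it. Operations take effect on this bit.

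**Tickets.** An update that flips the bit issues a *ticket*, which asks for the new value to be copied to the shard. A ticket keeps the record alive and supersedes all earlier tickets for its key. Tickets are collected into *bundles* of size $\beta$. Every update donates $O(T)$ steps to a background *worker* belonging to its process, and a shared *coordinator* assigns bundles to workers. The coordinator can be slow, because it is consulted only once per bundle.

**Flushing and filtering.** If a bundle's shard is unlocked, the worker locks it and *flushes* the bundle into it. If all waiting bundles belong to locked shards, the worker *filters* one instead. It discards superseded tickets, as well as deletions of keys that never reached the shard. Of the tickets waiting for one shard, only $O(B)$ can survive filtering. At most $n$ shards are locked, so the backlog stays far below $m$.

**Reading during a flush.** A flusher first computes its changes in a *shadow*, which is a small map from addresses to words. It publishes the shadow and then copies it into the shard. Before doing anything that could confuse a reader, it initializes that reader's record. A confused reader may compute a wrong answer, but its attempt to store that answer in the record then fails.

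### 4.2 Two Building Blocks

Records live in a *sparse array*. At any time, each key has at most one *attached* record. A record has $O(1)$ fields, all equal to $\bot$ when it is attached. The call $\mathsf{pin}(x)$ returns the attached record of $x$, attaching one if necessary. It also returns a *handle* that differs from all other handles currently held. The handle is held until some process passes it to $\mathsf{unpin}$. A record may be detached only when no handle for its key is held.

**Lemma 6.** *Let $U\le m^c$, and suppose that at most $N$ handles are held or involved in pending calls at any time. There is a deterministic sparse array with $O(1)$ steps per call that occupies $n^{O(1)}ND$ words. The constants depend on $c$.*

The coordinator is obtained from the following simulation, which also gives Theorem 2.

**Lemma 7.** *Suppose a deterministic sequential data structure occupies $\sigma$ words. Suppose its operations take at most $L\ge2$ steps and have arguments and responses of at most $L$ words. Then it has a deterministic wait-free linearizable implementation with $\sigma+n^{O(1)}L$ words and $n^{O(1)}L\log L$ steps per operation.*

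### 4.3 Detailed Description

**Shards.** Let $P\in(U,2U]$ be prime and let $\rho$ be a large even constant. Choose a random polynomial $f$ of degree less than $\rho$ over $\mathbb F_P$, and view its values as integers in $[0,P)$. Write a key as $x=sy+e$ with $0\le e<s$, and define
$$\mathsf{shard}(x)=(e+f(y))\bmod s .$$
A key is determined by its shard and by $y<u$, so the shard stores only $y$. The sequential dictionaries use coins independent of $f$.

**Data structures.** Shard $j$ has a region of $\sigma$ words and a word $\mathsf{view}[j]$, which is null or names a shadow. Process $p$ has a shadow and an announcement word $\mathsf{ann}[p]$. A record has three fields:

- $\mathit{bit}$ is the membership of the key in the dictionary.
- $\mathit{stored}$ is an upper bound on its membership in the shard.
- $\mathit{last}$ is the handle of its latest ticket.

A ticket $(\tau,x,r,b)$ consists of a handle, a key, the key's record and a *value* $b\in\{0,1\}$. Its *class* is $(\mathsf{shard}(x),b)$. Each process keeps one open bundle for each of the $2s$ classes. To *deposit* a ticket, the process adds it to the appropriate open bundle. A bundle that reaches $\beta$ tickets moves to the process's list of full bundles. Bundles come from the allocator, and are freed after they are processed.

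**Algorithm 1: operations of process $p$.**

```
op(x):
 1   (τ, r) ← pin(x)
 2   ann[p] ← x
 3   fill(x, r)
 4   rsp ← (r.bit = 1)         if op = lookup
           CAS(r.bit, 0, 1)    if op = insert
           CAS(r.bit, 1, 0)    if op = delete
 5   if op ≠ lookup and rsp = true:
 6       r.last ← τ
 7       b ← r.bit; deposit (τ, x, r, b)
 8   else unpin(τ)
 9   if op ≠ lookup: run Θ(T) steps of p's worker
10   return rsp

fill(x, r):
11   z ← view[shard(x)]
12   a ← sequential lookup of x in the region of shard(x),
         overridden by shadow z if z ≠ null
13   CAS(r.stored, ⊥, a); CAS(r.bit, ⊥, a)
```

**The coordinator.** The coordinator stores a queue of pointers to full bundles, together with their classes, and one lock per shard. Its only operation, $\mathsf{exchange}$, releases the caller's lock, if any, and appends the bundles supplied by the caller. It then follows the first applicable rule.

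1. If a queued bundle belongs to an unlocked shard $j$, lock $j$ for the caller. Remove a bundle of $j$, choosing class $(j,0)$ if possible, and return it as a *flush job*.
2. If the queue is nonempty, remove its oldest bundle and return it as a *filter job*.
3. Return no job.

We implement the coordinator by Lemma 7 and identify each exchange with its linearization point.

**Algorithm 2: the worker of process $q$.**

```
repeat forever:
14   take q's list of full bundles; job ← exchange(that list)
15   perform job, if any

filter(bundle):
16   for each ticket (τ, x, r, b):
17       if (b = 0 and r.stored = 0) or r.last ≠ τ: unpin(τ)
18       else deposit the ticket

flush(j, bundle):
19   for each ticket (τ, x, r, b):
20       if r.last = τ:
21           r.stored ← 1
22           if r.last = τ: set the membership of x to b in shadow q
23   view[j] ← q
24   help(j)
25   copy shadow q into region j
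26   view[j] ← null
27   help(j)
28   clear shadow q
29   for each ticket that passed line 20:
         r.stored ← sequential lookup of x in region j
30   for each ticket: unpin(τ)

help(j):
31   for each process p:
32       x ← ann[p]
33       if shard(x) = j: (τ, r) ← pin(x); fill(x, r); unpin(τ)
```

Line 17 is evaluated from left to right. Line 22 runs a sequential lookup, and an update if needed, on region $j$ overridden by shadow $q$. All its writes go to the shadow.

**Timing.** A worker is never suspended inside a pin, unpin, deposit or allocator call. One iteration of its loop costs $O(\beta T)$ steps, as we verify in Section 5.4. We choose the constant in line 9 so that a process executes line 6 at most $\beta/8$ times during one iteration of its worker.

Every simulated sequential operation has a fixed step budget, as do lines 25 and 28. It is padded if it ends early and cut off if it runs over. Out-of-range accesses are ignored. We treat the parts of Algorithm 1 in the same way. Thus the length of an operation, and the position of line 4 within it, depend only on its type.

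## 5 Correctness Proof

### 5.1 The Building Blocks

**Proof of Lemma 6.** Write keys as strings of $d=O(1)$ digits in base $D$, and store the records at the leaves of a trie with a permanent root. For a nonempty prefix $y$, let $\mathsf{link}(y)$ be the corresponding word in the node of its parent prefix. This word is null or a pair $(v,q)$. Here $v$ is a node, and $q$ is either 0 or a process identifier, called a *mark*. A record is attached while its link points to it.

We define pins for prefixes of every length. Pinning the empty prefix just returns the root. Level $i$ has a pool of $N_i$ *slots*, and a handle is the address of a slot. Every process has a request list and a background *cleaner* for each level.

```
pin(y):
  τ' ← pin(parent of y)
  allocate a slot τ; write y into it; remember τ' with it
  if link(y) is read as (v,q) with q ≠ 0:               // unmark
      CAS(link(y), (v,q), (v,0))
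  allocate a blank node v; if not CAS(link(y), null, (v,0)): free v
  return τ and the node in link(y)

unpin(τ):
  erase and free slot τ; add the request (y, τ') to the caller's list
  run O(1) steps of the caller's cleaner for this level

cleaner of process q, repeated forever:
  take the current request list as a batch
  for each (y, τ') in the batch:                        // mark
      if link(y) is read as (v,q'): CAS(link(y), (v,q'), (v,q))
  read all slots of this level into a small map         // scan
  for each (y, τ') in the batch with y not seen:        // cut
      if link(y) is read as (v,q) and CAS(link(y), (v,q), null): free v
  for each (y, τ') in the batch: unpin(τ')
```

A request is *unfinished* from the erasure of its slot until its parent handle is unpinned. We prove two claims together, by induction on time.

*(A) Once a call $\mathsf{pin}(y)$ has passed its unmark line, $\mathsf{link}(y)$ is not cut until the call's slot is erased.*

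Suppose that $q$ cuts the link. Its preceding scan missed $y$, so the slot was written after that scan began. Only $q$ writes the mark $q$, and it does not do so between the start of the scan and the cut. Hence the link equals $(v,q)$ throughout this interval. But the unmark line runs inside the interval and would have changed the link.

*(B) If no slot contains $y$ and no request for $y$ is unfinished, then $\mathsf{link}(y)$ is null.*

The link is created or unmarked only while a slot contains $y$. After the last erasure of such a slot, it therefore changes only by marks and cuts. Suppose that it is still non-null. The request made at that erasure tried to mark it, so either this mark or a competing one succeeded after the erasure. The process that made the last successful mark then scanned, did not see $y$, and cut the link. This is a contradiction.

Every access to $\mathsf{link}(y)$ is made while holding a handle for the parent. By (A), it is made to the parent's attached node. Also by (A), no handle for a node is held when the node is cut. Its children then have no slots or unfinished requests, so its links are null by (B). Freed internal nodes are therefore blank, and records can be blanked in $O(1)$ steps. This justifies treating $\mathsf{link}(y)$ as a single variable that is null when the parent has no node. At the leaves, (A) gives the specification.

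It remains to bound the costs. Count a call to level $i-1$ as one step of a level-$i$ cleaner. A batch of at most $N_i$ requests takes $O(N_i)$ such steps. Choose the constant in $\mathsf{unpin}$ so that the batch ends within $N_i$ calls. The next batch then also has size at most $N_i$, and each process has at most $2N_i$ unfinished requests at this level.

We can thus take $N_d=N$ and $N_{i-1}=O(nN_i)$. By (B), there are $n^{O(1)}N$ nodes, each of $O(D)$ words. The small maps fit in the same bound. Each call takes $O(1)$ steps because $d$ is constant. ∎

**Proof of Lemma 7.** Keep the $\sigma$ words in an array $\mathsf{Mem}$. A separate *control state* contains *patches*, which are address–value pairs with distinct addresses. Each patch is unclaimed or claimed by one process. The represented memory is $\mathsf{Mem}$ overridden by the patches. There are two transitions.

- $\mathsf{apply}$ runs an operation on the represented memory. Each write goes to the patch for its address, and creates an unclaimed patch if there is none. The caller then claims $L$ unclaimed patches, or all of them if there are fewer. It receives these patches and the response.
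- $\mathsf{release}$ removes each patch claimed by the caller that has not been written since it was claimed. The caller's other patches become unclaimed.

An operation performs $\mathsf{apply}$, writes the received patches to $\mathsf{Mem}$, and performs $\mathsf{release}$. A word of $\mathsf{Mem}$ is written only by the current claimant of its patch. These writes therefore leave the represented memory unchanged, and a patch agrees with $\mathsf{Mem}$ when it is removed. If the transitions are atomic, operations are linearized at $\mathsf{apply}$.

Call a patch *dirty* if it is unclaimed or has been written since it was claimed. A release does not change the number of dirty patches. An apply dirties at most $L$ patches, and then either cleans $L$ patches or leaves none unclaimed. In the latter case there are at most $nL$ patches altogether. Hence there are always at most $nL$ dirty patches, and at most $2nL$ patches in all.

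We make the transitions atomic by the usual combining technique [Her93, FK11]. One LL/SC object $X$ of $O(nL)$ words holds the control state, and a toggle bit and last result for every process. A process announces its transition, with a flipped toggle, in an LL/SC object of its own. It then does the following twice. It LLs $X$, reads all announcements, locally performs those whose toggles differ from the ones in $X$, and tries to SC the new state, toggles and results. Finally, it reads its result from $X$.

After two attempts, some successful SC has had its LL after the announcement. So the transition has been performed, and the toggles ensure that it was performed only once.

An attempt reads $\mathsf{Mem}$ only at addresses that are unpatched in its local state. Such an address was either unpatched in $X$, or freed by an announced release whose caller had finished writing. If the SC succeeds, the word was not written between this read and the SC, so the computation was correct. A failing attempt may read inconsistent data, so we cut each simulated operation off after $L$ steps and check its addresses. Keeping the patches in a balanced search tree gives the stated time. ∎

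**Proof of Theorem 2.** Split the sorted keys into blocks of $\Theta(\log^4m)$ consecutive keys, allowing a sole block to be smaller. Index the blocks by their first keys in a balanced search tree. Let $\ell=\lceil\log(U/m)\rceil$. Encode each gap $g$ within a block by $\lfloor g/2^\ell\rfloor$ in unary, followed by its $\ell$ low bits. The gaps sum to at most $U$, so the codes take at most $m(\ell+2)\le\log\binom Um+3m$ bits.

Store each block in a linked list of pages of $\Theta(\log^2m)$ words, drawn from a free list. The tree, the links and the partly filled pages take $o(m)$ bits. An operation decodes, splits, merges and re-encodes $O(1)$ blocks, in $\log^{O(1)}m$ worst-case steps. Now apply Lemma 7. ∎

### 5.2 Linearizability

We first analyze an *ideal execution*, in which each shard $j$ is an abstract set $\mathit{Base}_j$. The changes requested in line 22 are applied to this set at line 23. We write $\mathit{Base}(x)\in\{0,1\}$ for the membership of $x$ in its shard. Line 12 returns the value of $\mathit{Base}(x)$ at line 11, and the lookup in line 29 returns its present value. Steps that would access regions or shadows are idle.

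We consider this execution up to the first time, if any, that a memory pool or the coordinator's queue overflows. Section 5.4 shows that with high probability there is no overflow and the real execution agrees with the ideal one.

A ticket is *issued* at line 6, and is *live* until it is *discarded* by unpinning its handle. A live ticket is *current* if no later ticket has been issued for its key. Held handles are distinct, so a live ticket is current exactly when $r.\mathit{last}=\tau$. A key is *busy* while an update on it is between a successful CAS in line 4 and the end of line 7. At most $n$ keys are busy at any time.

**Lemma 8.** *(a) A successful CAS in line 13 writes the present value of $\mathit{Base}(x)$.*

*(b) In an attached record of $x$, the field $\mathit{stored}$ equals 1 between the writes in lines 21 and 29 for a ticket of $x$. At all other times it equals $\bot$ or $\mathit{Base}(x)$.*

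**Proof.** The value $\mathit{Base}(x)$ changes only while $x$ has a live ticket. The record of such a ticket is attached, and both $\mathit{bit}$ and $\mathit{stored}$ have been filled. If a CAS in line 13 succeeds, the record has been attached with an unfilled field since line 11. So $\mathit{Base}(x)$ has not changed since then, which proves (a).

Once filled, $\mathit{stored}$ is written only in lines 21 and 29, by the holder of the shard's lock. At most one ticket of $x$ in a bundle passes line 20, because all of them were issued before the flush began. Finally, $\mathit{Base}(x)$ changes only between such a pair of writes. This proves (b). ∎

Define the *logical set* $S$ as follows. If $x$ has an attached record with $\mathit{bit}\ne\bot$, then $S(x)=\mathit{bit}$. Otherwise $S(x)=\mathit{Base}(x)$. The next lemma shows that discarding tickets loses no information.

**Lemma 9.** *Suppose that $x$ is not busy at time $t$. If $x$ has a current ticket, then its value is $S(x)$. Otherwise $\mathit{Base}(x)=S(x)$.*

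**Proof.** If $x$ has no attached record with a filled bit, it has no live ticket, and the claim holds by definition. Otherwise, consider the record since its attachment. If no ticket was issued on it, neither $\mathit{bit}$ nor $\mathit{Base}(x)$ has changed since the bit was filled, and Lemma 8(a) applies.

Now let $\tau$ be the last ticket issued on the record, at time $t_1$. A successful CAS in line 4 during $(t_1,t]$ would either lead to a later ticket or leave $x$ busy. So the value $b$ of $\tau$, which was read after $t_1$, equals $S(x)$ at time $t$. If $\tau$ is live, we are done. Otherwise there are two cases.

*A flush discarded $\tau$.* The ticket passed lines 20 and 22, so $\mathit{Base}(x)=b$ after line 23. Up to time $t$, every other ticket of $x$ fails line 20 in this flush and in all later ones. Hence $\mathit{Base}(x)=b$ at time $t$.

*A filter discarded $\tau$.* Then $b=0$, and the filter read $\mathit{stored}=0$ at some time $t_2>t_1$. By Lemma 8(b), $\mathit{Base}(x)=0$ at $t_2$. A flush that changes $\mathit{Base}(x)$ during $(t_2,t]$ must pass the test in line 22 with an older ticket, and hence before $t_1$. This flush would be between lines 21 and 29 at time $t_2$. Then $\mathit{stored}=1$ at $t_2$, a contradiction. ∎

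**Lemma 10.** *The ideal execution is linearizable, with each operation taking effect on $S$ at line 4.*

**Proof.** Line 4 reads or changes $S(x)$ as the sequential specification requires. We check that nothing else changes $S$. Attaching a blank record has no effect, and filling its bit has none by Lemma 8(a). Line 23 changes $\mathit{Base}$ only on keys with filled records. When a record is detached, no handle for its key is held. The key is then not busy and has no live ticket, so $\mathit{Base}(x)=S(x)$ by Lemma 9. ∎

### 5.3 Bounding the Backlog

Throughout this subsection, assume that the ideal execution is *balanced*, meaning that $S$ never contains more than $B$ keys of one shard.

Each live ticket is either queued or held by a process. After a worker takes its full bundles in line 14, fewer than $\beta$ tickets of each class remain in its open bundles. During an iteration, its process gains at most $\beta$ tickets from a job and at most $\beta/8$ from its own updates. Apart from what is left in open bundles, it holds only the gains of the present and previous iterations. Therefore
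$$\text{a process holds at most }(2s+3)\beta\text{ tickets, and at most }4\beta\text{ of any one class.}\tag{1}$$

**Lemma 11.** *At all times, $|\mathit{Base}_j|\le B'$.*

**Proof.** The set grows only when a bundle of class $(j,1)$ is flushed. When this job is assigned, no other flush of $j$ is in progress, and the queue has no bundle of class $(j,0)$. By Lemma 9, each key of $\mathit{Base}_j\setminus S$ is then busy or has a ticket of class $(j,0)$ held by a process. By (1), $|\mathit{Base}_j|\le B+n+4n\beta$. The flush adds at most $\beta$ keys. ∎

**Lemma 12.** *Fix a time $t$ and a shard $j$. Of the tickets of $j$ that are queued at time $t$, at most $2B'$ are redeposited by the jobs that next take them.*

**Proof.** A ticket that is not current at $t$ is never redeposited, and current tickets have distinct keys. Set aside the keys of shard $j$ that, at time $t$, are busy, belong to $S$, belong to $\mathit{Base}_j$, or occur in the bundle of the holder of $j$'s lock. There are at most $n+B+B'+\beta\le2B'$ such keys.

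Let $\tau$ be a queued current ticket for any other key $x$. By Lemmas 9 and 8(b), its value is 0, and $\mathit{stored}=0$ at time $t$. Suppose that a filter takes $\tau$. If the filter reads $\mathit{stored}=0$, it discards $\tau$. Otherwise, a flush assigned after $t$ has passed line 20 with another ticket of $x$. Then $\tau$ is no longer current, and the filter discards it after reading $\mathit{last}$. ∎

**Lemma 13.** *Let $K=\lceil8nB'/\beta\rceil$. At most $(2K+n(2s+5))\beta$ tickets are live at any time.*

**Proof.** Call an exchange *heavy* if the queue contains at least $K$ bundles after the caller's bundles are appended. Consider at most $K$ consecutive exchanges, all of them heavy. We claim that their jobs redeposit at most $K\beta/4$ tickets.

Only filter jobs redeposit tickets. When the first filter job among these is chosen, the queue has at least $K$ bundles, and all of them belong to the at most $n$ locked shards. Filter jobs take the oldest bundle, and at most $K$ bundles are removed in all. So every filter job under consideration takes one of these bundles. By Lemma 12, at most $2nB'\le K\beta/4$ tickets are redeposited.

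Now fix a time $t$. Let $t_0$ be the last exchange up to $t$ that is not heavy, or the start of the execution if there is none. By (1), at most $(K+n(2s+3))\beta$ tickets are live at $t_0$.

Let $J$ be the number of exchanges in $(t_0,t]$. Each assigns a job, and all but at most $n$ of these jobs finish by time $t$. Splitting the exchanges into groups of $K$ shows that at least
$$(J-n)\beta-(J+K)\beta/4$$
tickets are discarded in this interval. A worker that makes $J_p$ of the exchanges has at most $J_p+2$ iterations that meet the interval. Hence at most $(J+2n)\beta/8$ tickets are issued. The number of live tickets therefore grows by at most $(K/4+5n/4)\beta$, which proves the bound. ∎

### 5.4 Step Complexity, Space and Error Probability

In the real execution, call a lookup in line 12 *undisturbed* if the memory it simulates stays as it was at line 11 until the lookup ends. This memory is the region, overridden by shadow $z$ if $z$ is not null.

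**Lemma 14.** *If a lookup in line 12 is disturbed, then $\mathit{bit}$ and $\mathit{stored}$ are both filled before its process reaches line 13.*

**Proof.** A lookup called from $\mathsf{help}$ is run by the lock holder and is undisturbed. So consider one called from line 3 by process $p$, on a key $x$ of shard $j$.

If $p$ read null in line 11, the first disturbance is a write in line 25 of some flush of $j$. This flush executed line 23 after $p$'s read. It therefore ran all of line 24 between the read and the disturbance.

If $p$ read $q$, line 25 of $q$'s flush changes only words that the shadow overrides. No disturbance occurs until this flush reaches line 28. The flush executed line 26 after $p$'s read, so it ran all of line 27 between the read and the disturbance.

In both cases, a complete call of $\mathsf{help}(j)$ ran while $\mathsf{ann}[p]=x$ and $p$ held its handle. That call pinned the same record and filled both fields. ∎

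**Proof of Theorem 5.** *Resources.* For small $\varepsilon$ we have $B'=O(m^{3/4})$. By Lemma 13, a balanced ideal execution needs $N=O(nm^{3/4})$ handles and $O(nm^{1/4})$ bundles. We size the pools and the queue to exceed these bounds, so such an execution never overflows.

A sequential exchange takes $O(nm^{1/4})$ steps. By Lemma 7, a concurrent exchange takes $n^{O(1)}m^{1/4}\log m\le\beta$ steps. A job takes $O(\beta T+nQ)=O(\beta T)$ steps. This confirms the iteration cost assumed in Section 4.3. Algorithm 1 has no retry loop, so lookups take $O(Q)$ steps and updates take $O(T)$ steps.

The sparse array occupies $n^{O(1)}m^{7/8}$ words. The shadows occupy $O(n\beta TD)$ words, and the bundles and the coordinator occupy $n^{O(1)}m^{3/4}$ words. For small $\varepsilon$, the total outside the regions is $O(m^{0.9})$ words.

*Balance.* Fix the adversary's coins. Define a *reference execution* by running the adversary against an atomic set. Each operation lasts its padded number of steps and takes effect at the position of line 4. This execution is independent of all our coins. It passes through at most $m^C+1$ sets, each of size at most $m$.

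Fix one of these sets and a shard. Keys with the same quotient $y$ go to distinct shards. The shard's load is therefore a sum of $\rho$-wise independent indicators, one for each $y$, with mean $\mu\le m(1/s+1/P)\le m/s+1$. Such a sum deviates from its mean by $\beta$ or more with probability at most
$$8\left(\frac{\rho\mu+\rho^2}{\beta^2}\right)^{\rho/2}=O(m^{-\rho/8})$$
by [BR94]. For large $\rho$, a union bound shows that the reference execution is balanced with probability at least $1-m^{-C}/2$.

Fix an $f$ for which this holds. By Lemma 10 and induction on time, the ideal execution has the same schedule, responses and logical sets as the reference execution. It is thus balanced and never overflows. By Lemma 11, it respects the capacity of every shard.

*The sequential dictionaries.* The ideal execution does not depend on the coins of the sequential dictionaries. It specifies a fixed sequence of updates for each shard, with lookups at fixed positions, and there are polynomially many of these operations. With probability at least $1-m^{-C}/2$, all of them are correct and stay within their budgets.

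In that event, induction on steps shows that the real and ideal executions agree outside the regions, the shadows and the private state of simulated operations. Padding gives them the same timing. Undisturbed lookups and the lock holder's lookups return the ideal answers. A disturbed lookup may return another answer, but by Lemma 14, line 13 then has no effect in either execution. Lemma 10 completes the proof. ∎

**Proof of Theorem 1.** We have $u=(B')^{1+\Theta(1)}$, so we can apply Theorem 5 to the dictionary of Proposition 4. If $k>\log^*B'$, we use $\log^*B'$ in its place. Since $su\le U+s$ and $sB'=m+O(nm^{3/4})$,
$$s\log\binom u{B'}\ \le\ \log\binom{su}{sB'}\ \le\ \log\binom Um+O(nm^{3/4}\log m).$$
The second inequality holds because increasing either argument by one multiplies the binomial coefficient by at most $U+s$. The shards waste $O(sB'\log^{(k)}B')=O(m\log^{(k)}m)$ bits in total. Everything else takes $o(m)$ bits. ∎

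## 6 A Lower Bound for Read-Only Lookups

We now prove Theorem 3. One process, the *writer*, performs all updates. The other, the *reader*, performs at most one lookup.

The idea is that every stored key needs a *witness*: a value in a single cell that cannot recur once the writer has stopped using that key. A value such as a version number might be a witness for many keys at once. We show that this is rare, because such a value reveals information about the order in which the writer abandons keys.

### 6.1 Witnesses

A *run* is a finite sequence of updates executed by the writer alone, from the initial configuration and within the capacity. We identify the shared memory after a run with its set of $M$ pairs (cell, value).

For a set $Y$ of keys, a *$Y$-extension* of a run appends zero or more updates on keys of $Y$. Let $R(G,Y)$ be the set of pairs that occur in memory after some $Y$-extension of the run $G$. Call $G$ *$Y$-stable* if $R(G',Y)=R(G,Y)$ for every $Y$-extension $G'$ of $G$. These finite sets can only shrink under $Y$-extensions, so every run has a $Y$-stable $Y$-extension.

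**Lemma 15.** *Let $G$ be $Y$-stable, and let $x\notin Y$ be absent after $G$. After any run that leaves $x$ present, the memory contains a pair outside $R(G,Y)$.*

**Proof.** Suppose that some run leaves $x$ present and all its memory pairs lie in $R(G,Y)$. After this run, a solo $\mathsf{lookup}(x)$ reads a finite sequence of these pairs and returns true.

Start the same lookup after $G$ instead. Before each read, pause the reader and let the writer perform a $Y$-extension that produces the required pair. Stability guarantees that this is always possible, and the reader's steps do not affect the writer. The reader sees the same values and returns true. But $x$ is absent throughout the lookup, contradicting linearizability. ∎

For each sequence $\pi$ of distinct keys, let $Y_\pi$ be the set of keys not in $\pi$. We define a $Y_\pi$-stable run $G_\pi$ after which only keys of $Y_\pi$ are present. For the empty sequence, take any stable run. To obtain $G_{\pi x}$, append $\mathsf{delete}(x)$ to $G_\pi$, and then take a $Y_{\pi x}$-stable $Y_{\pi x}$-extension. For a cell $i$ and a value $z$, define the *witness set*
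$$W_\pi(i,z)=\{x\in Y_\pi:\ (i,z)\notin R(G_{\pi x},Y_{\pi x})\}.$$

Choose a uniformly random ordering $x_1,\dots,x_U$ of the domain. Let $\pi_j=(x_1,\dots,x_j)$, and let $F$ be the set of the last $m$ keys. Extend $G_{\pi_{U-m}}$ by inserting the missing keys of $F$ in increasing order. Let $Z_i$ be the resulting value of cell $i$, and write $W_{j,i}=W_{\pi_j}(i,Z_i)$.

For every $j<U-m$,
$$F\subseteq\bigcup_{i=1}^M W_{j,i},\tag{2}$$
$$x_{j+1}\notin W_{j,i}\quad\text{for every }i.\tag{3}$$
Property (2) is Lemma 15, applied to $G_{\pi_jx}$ for each $x\in F$. Property (3) holds because the final run is a $Y_{\pi_{j+1}}$-extension of $G_{\pi_{j+1}}$.

**Lemma 16.** *For some $j\le U/2$, we have $\sum_i\mathbb E|W_{j,i}|\le2wM$.*

**Proof.** The hypothesis of Theorem 3 gives $m<U/32$, so (3) holds for all $j\le U/2$. Given $\pi_j$, the key $x_{j+1}$ is uniform among $U-j$ keys. By (3), learning $Z_i$ excludes $|W_{j,i}|$ of them. The conditional mutual information therefore satisfies
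$$I(Z_i;x_{j+1}\mid\pi_j)\ \ge\ \mathbb E\log\frac{U-j}{U-j-|W_{j,i}|}\ \ge\ \frac{\mathbb E|W_{j,i}|}{U}.$$
By the chain rule, the left sides sum over $j$ to at most $H(Z_i)\le w$. Now sum over $i$, and average over the more than $U/2$ values $j=0,\dots,\lfloor U/2\rfloor$. ∎

### 6.2 Counting the Keys Witnessed by a Cell

**Proof of Theorem 3.** Fix $j$ as in Lemma 16, and let $\theta=2m/U<2/w^5$. Fix a cell $i$ and condition on $\pi_j$. The $2^w$ sets $W(z)=W_{\pi_j}(i,z)$ are now fixed. The set $F$ is a uniform $m$-subset of at least $U/2$ keys, so $\Pr[A\subseteq F]\le\theta^{|A|}$ for every set $A$.

*Small witness sets.* Let $X$ be the maximum of $|W(z)\cap F|$ over all $z$ with $|W(z)|\le w^3$, or 0 if there is no such $z$. A union bound gives $\Pr[X\ge t]\le2^w(w^3\theta)^t$ for integers $t\ge1$.

Put $\lambda=\log(U/m)-5\log w>0$. Then $w^3\theta=(2/w^2)2^{-\lambda}\le1/2$ and $(\kappa+1)\lambda>w$. Hence
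$$\mathbb EX\ \le\ \kappa+2\cdot2^w(w^3\theta)^{\kappa+1}\ \le\ \kappa+4/w^2 .$$

*Large witness sets.* For any fixed set $W$,
$$\mathbb E\,2^{|W\cap F|}=\sum_{A\subseteq W}\Pr[A\subseteq F]\le(1+\theta)^{|W|}\le2^{2\theta|W|}.$$
Thus $X'=\max_z\big(|W(z)\cap F|-2\theta|W(z)|\big)$ satisfies $\mathbb E\,2^{X'}\le2^w$. Since $t\le2^t$ for every real $t$, we have $X'\le2w+2^{X'-2w}$. If $|W(z)|>w^3$, then $2w<2|W(z)|/w^2$, and so
$$|W(z)\cap F|\ \le\ (2\theta+2/w^2)\,|W(z)|+2^{X'-2w}.$$

These bounds hold for all values $z$ simultaneously, so they apply to $z=Z_i$. Adding the two cases and removing the conditioning gives
$$\mathbb E|W_{j,i}\cap F|\ \le\ \kappa+4/w^2+2^{-w}+(2\theta+2/w^2)\,\mathbb E|W_{j,i}| .$$
Finally, sum over $i$ and use (2) and Lemma 16:
$$m\ \le\ M\left(\kappa+\frac4{w^2}+2^{-w}+\frac8{w^4}+\frac4w\right)\ \le\ M\left(\kappa+\frac8w\right).\qquad∎$$

## 7 Summary and Discussion

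For polynomial domains and up to $m^\varepsilon$ processes, a wait-free dictionary can match the optimal sequential tradeoff down to $O(1)$ wasted bits per key, with high probability against an oblivious adversary. Succinctness is also possible deterministically and in every execution, at a higher step cost. In that deterministic setting, read-only lookups can force a constant-factor loss in space.

Several questions remain. We do not know whether the bounds of Theorem 1 hold for nearly $m$ processes, or against a scheduler that sees the memory. Theorem 5 leaves room for $o(1)$ wasted bits per key. This is achievable sequentially [LLYZ24], but our transformation needs a high-probability bound on the time of each update, and we have not established one in that regime. Finally, Theorem 3 gives no constant-factor loss when $w$ is an integer multiple of $\log(U/m)$, and the exact cost of read-only lookups in that case is open.

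## References

- [ABFOS25] H. Attiya, M. A. Bender, M. Farach-Colton, R. Oshman and N. Schiller. History-independent concurrent hash tables. STOC 2025.
- [AM99] J. H. Anderson and M. Moir. Universal constructions for large objects. IEEE TPDS, 1999.
- [ANS10] Y. Arbitman, M. Naor and G. Segev. Backyard cuckoo hashing: Constant worst-case operations with a succinct representation. FOCS 2010.
- [AOS26] H. Attiya, R. Oshman and N. Schiller. Space-efficient lock-free linear-probing hash table. arXiv:2606.17315, 2026.
- [BFKKL22] M. A. Bender, M. Farach-Colton, J. Kuszmaul, W. Kuszmaul and M. Liu. On the optimal time/space tradeoff for hash tables. STOC 2022.
- [BKS18] A. Berger, I. Keidar and A. Spiegelman. Integrated bounds for disintegrated storage. DISC 2018.
- [BR94] M. Bellare and J. Rompel. Randomness-efficient oblivious sampling. FOCS 1994.
- [BW20a] G. E. Blelloch and Y. Wei. LL/SC and atomic copy: Constant time, space efficient implementations using only pointer-width CAS. DISC 2020.
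- [BW20b] G. E. Blelloch and Y. Wei. Concurrent fixed-size allocation and free in constant time. arXiv:2008.04296, 2020.
- [BW26] D. Bencivenga and P. Woelfel. Making history-independence-preserving LL/SC swappable. arXiv:2611.33067, 2026.
- [FK11] P. Fatourou and N. D. Kallimanis. A highly-efficient wait-free universal construction. SPAA 2011.
- [GGH05] H. Gao, J. F. Groote and W. H. Hesselink. Lock-free dynamic hash tables with open addressing. Distributed Computing, 2005.
- [Her93] M. Herlihy. A methodology for implementing highly concurrent data objects. ACM TOPLAS, 1993.
- [LLYZ23] T. Li, J. Liang, H. Yu and R. Zhou. Tight cell-probe lower bounds for dynamic succinct dictionaries. FOCS 2023.
- [LLYZ24] T. Li, J. Liang, H. Yu and R. Zhou. Dynamic dictionary with subconstant wasted bits per key. SODA 2024.
- [Mic04] M. M. Michael. Hazard pointers: Safe memory reclamation for lock-free objects. IEEE TPDS, 2004.
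- [OCGO96] P. O'Neil, E. Cheng, D. Gawlick and E. O'Neil. The log-structured merge-tree. Acta Informatica, 1996.
- [Pet83] G. L. Peterson. Concurrent reading while writing. ACM TOPLAS, 1983.
- [PH05] C. Purcell and T. Harris. Non-blocking hashtables with open addressing. DISC 2005.
- [RR03] R. Raman and S. S. Rao. Succinct dynamic dictionaries and trees. ICALP 2003.
- [Wei18] Y. Wei. Space complexity of implementing large shared registers. arXiv:1808.00481, 2018.
- [WY26] Y. Wei and Y. Yavari. Upper and lower bounds on the space complexity of multi-word single-writer registers. arXiv:2608.19167, 2026.
- [Zie98] W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. Theoretical Computer Science, 1998.
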